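# A Sharp Noise Threshold for Grouped Tree Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tree structured group Lasso when its input is noise. The tree is complete and $m$-ary, with $p$ features and unit weights. The noise is i.i.d., with nonconstant magnitude and all exponential moments finite. Liu and Ye showed how to compute the endpoint $\lambda_{\max}$ of the effective interval of the regularization parameter. We determine where this endpoint lies and what happens there. The main results are: (1) $\lambda_{\max}$ converges to a finite threshold $\lambda_c$, which it exceeds by a constant times $\ln p/\sqrt p$, and its relative fluctuations about this offset are Gaussian with a variance that does not depend on the noise; (2) the first nonzero solution on the regularization path already contains a positive fraction of all features; and (3) in the presence of a signal, the worst-case expected number of false selections per true feature is finite exactly when $\lambda>\lambda_c$, and has order $\varepsilon^{-2}\ln^2(1/\varepsilon)$ at $\lambda_c+\varepsilon$. The key step is a superconcentration argument showing that, at the threshold, the bottom-up shrinkage forgets the noise distribution.

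## 1 Introduction

Sparse estimators are commonly defined through a problem of the form

$$\min_{\mathbf x}\ l(\mathbf x)+\lambda\phi(\mathbf x),\tag{1}$$

with a smooth convex loss $l$ and a norm $\phi$. The Lasso [16] and the group Lasso [18] are the basic examples. Zhao et al. [19] used nested groups to encode a hierarchy, and Kim and Xing [12] applied tree structured groups to multi-task regression. Liu and Ye [13] and Jenatton et al. [11] proved that the proximal problem of the tree penalty is solved by one pass from the leaves to the root. Liu and Ye also showed that zero solves (1) exactly when $\lambda\ge\lambda_{\max}$, and they computed $\lambda_{\max}$ by bisection.

To choose $\lambda$, one needs to know how much of the interval $(0,\lambda_{\max})$ is explained by noise alone. For the Lasso with standard Gaussian input the answer is classical. The endpoint is near the universal threshold $\sqrt{2\ln p}$ [8], its fluctuations are Gumbel, and one feature enters there. For structured norms, error bounds such as those in [1, 14] require $\lambda$ to dominate the dual norm of the noise, and they use upper estimates of that norm. Taylor et al. [15] derived conditional tests based on $\lambda_{\max}$. We know of no earlier determination of its asymptotic law for the tree penalty.

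In this paper, we solve this problem for complete trees with unit weights, and the answer differs from the Lasso in all three respects. The endpoint stays bounded, its fluctuations are Gaussian, and a positive fraction of the features enters at once. We also find the exact order of the number of false selections as $\lambda$ approaches the threshold.

The analytical solution turns the problem into a recursion for a probability distribution. For $\ell_\infty$ groups, the corresponding recursion is that of Derrida and Retaux [7], studied in [3, 4]. Our definition of the threshold and our first tail bound imitate those works. The Euclidean recursion behaves differently. Its linearization at the positive fixed point preserves the variance, so second-order terms decide the outcome. Expansions of hierarchical recursions for weak disorder go back to Derrida and Gardner [6], and Wehr and Woo [17] proved central limit theorems for nonlinear hierarchical averages. Our main difficulty is that the noise is not weak. We overcome it with the superconcentration method of Benjamini et al. [2], using an inequality of Falik and Samorodnitsky [9] and the binary encoding of Damron et al. [5].

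## 2 Grouped Tree Structure Regularization of Noise

**Definition 1.** *Fix $m\ge2$ and let $p=m^d$. The complete index tree of depth $d$ has root $\{1,\dots,p\}$ and singletons as leaves. Each node of height $n\ge1$ is the disjoint union of $m$ nodes of height $n-1$. Summing over all nodes $G$, we set*

$$\phi(\mathbf x)=\sum_G\|\mathbf x_G\|,\qquad \pi_\lambda(\mathbf v)=\arg\min_{\mathbf x}\ \tfrac12\|\mathbf x-\mathbf v\|^2+\lambda\phi(\mathbf x),$$

*and $\lambda_{\max}=\min\{\lambda\ge0:\pi_\lambda(\mathbf v)=\mathbf 0\}$.*

Here $\|\cdot\|$ is the Euclidean norm, while $\|\cdot\|_q$ will denote the $L^q$ norm of a random variable. The image tree in [13] has $m=16$.

By [13, Theorem 1], $\pi_\lambda(\mathbf v)$ is obtained by starting from $\mathbf u=\mathbf v$, visiting the nodes from the leaves upward, and replacing $\mathbf u_G$ by $(1-\lambda/\|\mathbf u_G\|)_+\mathbf u_G$. Let $R_G$ be the norm of $\mathbf u_G$ just after $G$ is visited. Then $\|\pi_\lambda(\mathbf v)\|$ is the value at the root, and feature $i$ is selected if and only if $R_G>0$ for all $G\ni i$.

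**Standing assumption.** *The $v_i$ are i.i.d., $|v_1|$ is not almost surely constant, and $\mathbb Ee^{t|v_1|}<\infty$ for all $t$.*

Write $R_n$ for the value at a node of height $n$. For a variable attached to a node, boldface denotes the vector of its $m$ independent copies at a set of siblings. Thus

$$R_0=(|v_1|-\lambda)_+,\qquad R_{n+1}=\Phi(\mathbf R_n),\qquad \Phi(\mathbf x)=(\|\mathbf x\|-\lambda)_+ .\tag{2}$$

By induction, $R_n$ is convex and nondecreasing in the values at any lower height. It is also convex, nonincreasing and Lipschitz in $\lambda$, with a nonrandom Lipschitz constant. We put

$$r_n=\mathbb ER_n,\qquad Y_n=R_n-r_n,\qquad \sigma_n=\|Y_n\|_2,\qquad M=\frac{\lambda}{\sqrt m-1},$$

so that $\Phi(M,\dots,M)=M$. Let $\mathbf w(\mathbf x)=\mathbf x/\|\mathbf x\|$ if $\|\mathbf x\|>\lambda$, and $\mathbf w(\mathbf x)=\mathbf 0$ otherwise. Positive constants $c,C$ may depend on $m$ and on the noise law.

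**Lemma 1.**

*(a) The limit $F(\lambda)=\lim_n m^{-n/2}\|R_n\|_2$ exists and is continuous and nonincreasing. It vanishes if and only if $\|R_n\|_2\le M$ for all $n$. Moreover, $\|\pi_\lambda(\mathbf v)\|/\sqrt p\to F(\lambda)$ in probability.*

*(b) If $\bar r_0=r_n$ and $\bar r_{j+1}=(\sqrt m\,\bar r_j-\lambda)_+$, then $\|R_{n+j}-\bar r_j\|_2\le m^{j/2}\sigma_n$. Consequently $|m^{n/2}F-(r_n-M)_+|\le\sigma_n$.*

*(c) Let $e^{t\lambda}\ge 2^mm^2$ and $h_n=\mathbb Ee^{tR_n}-1$. If $h_n\le1$, then $h_{n+j}\le m^{-2j}h_n$ for all $j$, and $F(\lambda)=0$.*

**Proof:** (a) We have $\sqrt m\|R_n\|_2-\lambda\le\|R_{n+1}\|_2\le\sqrt m\|R_n\|_2$. Hence $m^{-n/2}\|R_n\|_2$ decreases and $m^{-n/2}(\|R_n\|_2-M)$ increases to a common, locally uniform limit. The root value differs from the norm of the vector of all height-$n$ values by at most $\lambda\sum_{j=n+1}^dm^{(d-j)/2}\le Mm^{(d-n)/2}$. Apply the law of large numbers at height $n$, and then let $n\to\infty$.

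(b) The map $\Phi$ is 1-Lipschitz, and $m^{-j/2}\bar r_j\to(r_n-M)_+$.

(c) For $x\ge0$ we have $e^{t(x-\lambda)_+}-1\le e^{-t\lambda}(e^{tx}-1)$. Bounding the norm by the sum gives $h_{n+1}\le e^{-t\lambda}((1+h_n)^m-1)\le m^{-2}h_n$. $\square$

Part (a) gives $F>0$ for small $\lambda$, and part (c) with $t=1$ gives $F=0$ for large $\lambda$. We can therefore define the **noise threshold**

$$\lambda_c=\min\{\lambda>0:F(\lambda)=0\}\in(0,\infty),\qquad M_c=\frac{\lambda_c}{\sqrt m-1}.$$

From now on, $h_n$ is taken with a fixed $t_*$ such that $e^{t_*\lambda_c/2}\ge2^mm^2$. Then

$$r_n\le M_c\quad\text{and}\quad h_n\ge1\qquad\text{for all }n\text{ at }\lambda=\lambda_c.\tag{3}$$

Indeed, $h_n<1$ would persist for slightly smaller $\lambda$ and force $F=0$ there.

## 3 Moreau-Yosida Regularization near the Threshold

### 3.1 The Solution at the Threshold

We first show that at $\lambda_c$ the norm of the solution has a deterministic positive limit, which it approaches at a logarithmic rate in $p$.

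**Theorem 1.** *As $d\to\infty$,*

$$\sqrt d\left(\frac{\|\pi_{\lambda_c}(\mathbf v)\|}{M_c}-1\right)\ \Longrightarrow\ N\!\left(0,\frac{2m}{m-1}\right).$$

The proof needs five lemmas. Lemmas 2 and 3 bring the recursion close to the constant $M_c$. Lemmas 4 to 6 follow it from there.

**Lemma 2.** *Let $\lambda=\lambda_c$. Then $\sup_n\mathbb Ee^{tR_n}<\infty$ for all $t$. Moreover, there is $B$ such that*

$$m\,\mathbb E\exp\big(t_*\Phi(x,R_n^{(2)},\dots,R_n^{(m)})\big)\le e^{t_*x}\qquad\text{for all }x\ge B,\ n\ge0.\tag{4}$$

**Proof:** The value $R_{n+j}$ is at least the largest of the $m^j$ values at height $n$ below it, minus $j\lambda$. Since $\mathbb P(R_{n+j}>2M)\le1/4$, independence gives $\mathbb P(R_n>2M+j\lambda)\le m^{-j}$. Hence

$$t_1:=\sup\{t:\sup_n\mathbb Ee^{tR_n}<\infty\}\ge(\ln m)/\lambda .$$

Suppose $t_1<\infty$, and take $t\in(t_1,2t_1)$. For $\mathbf x\ge\mathbf 0$ with $x_1>0$,

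$$\|\mathbf x\|\le x_1+\sum_{j\ge2}\min\{x_j,\ x_j^2/(2x_1)\}.\tag{5}$$

Apply this with the largest coordinate in the role of $x_1$. For $B\ge\lambda$ we get

$$\mathbb Ee^{tR_{n+1}}\le e^{t\sqrt mB}+me^{-t\lambda}\Big(\mathbb Ee^{t\min\{R_n/2,\,R_n^2/(2B)\}}\Big)^{m-1}\mathbb Ee^{tR_n}.$$

Since $t/2<t_1$, the expectation in parentheses tends to 1 as $B\to\infty$, uniformly in $n$. Since $me^{-t\lambda}<1$, the sequence $\mathbb Ee^{tR_n}$ is then bounded, a contradiction.

Finally, (4) follows from (5), the uniform exponential moments, and $me^{-t_*\lambda}<1$. $\square$

Let $\Omega$ be the set of weak subsequential limits of the laws of $R_n$ at $\lambda_c$. It is compact, and the recursion maps it into itself. By (3) and Lemma 2, it does not contain the point mass $\delta_0$.

We will use the following inequality from [9]. Let $f$ be a function of independent fair bits, and let $\Delta_jf$ be half the difference between its values with bit $j$ equal to 1 and to 0. Then

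$$\operatorname{Var}f\cdot\ln\frac{\operatorname{Var}f}{\sum_j(\mathbb E|\Delta_jf|)^2}\le2\sum_j\mathbb E(\Delta_jf)^2.\tag{6}$$

It extends to $f\in L^2$ of countably many bits by conditioning on finitely many of them, since conditioning can only decrease both sums.

**Lemma 3.** *Let $\lambda=\lambda_c$. (a) Any law in $\Omega$ supported on $[0,M]$ equals $\delta_M$. (b) $\delta_M\in\Omega$.*

**Proof:** (a) If such laws exist, they form a compact set that the recursion maps into itself. Choose one with the smallest second moment. On $[0,M]^m$ we have $\Phi(\mathbf x)\le\|\mathbf x\|/\sqrt m$, with equality only at $\mathbf 0$ and $(M,\dots,M)$. Minimality forces equality almost surely. The minimizer is thus $\delta_0$ or $\delta_M$, and $\delta_0$ is excluded. Every other law on $[0,M]$ has a smaller second moment than $\delta_M$, which proves (a).

(b) Suppose $\delta_M\notin\Omega$. By (a) and compactness, there is $\eta>0$ with $\mathbb P(R_n>M+\eta)\ge\eta$ for all large $n$. By (3), $\liminf\sigma_n>0$. Also, $\mathbb P(R_{n+1}\ge M+\sqrt m\,x)\ge\mathbb P(R_n\ge M+x)^m$ for $x>0$, so

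$$\liminf_n\mathbb P(R_n\ge x)>0\qquad\text{for every }x.\tag{7}$$

We will deduce from (7) that $\sigma_n\to0$, which is a contradiction.

Fix $j_0$ and $C_0\ge1$ such that $\mathbb P(R_j\ge B)\ge1/C_0$ for $j\ge j_0$. For a node $u$ of height $j$ below a node of height $n$, let $\partial_u$ be the left derivative of $R_n$ with respect to $R_u$, taken to be zero when $R_u=0$. It is the product of the coordinates of $\mathbf w$ along the connecting path. Hence $\sum_u\partial_u^2\le1$ over the nodes of any one height. By convexity, $\partial_u$ is nondecreasing in $R_u$.

*Step 1: an $L^2$ bound on the derivatives.* Put $g_j(x)=m^{n-j}\mathbb E[\partial_u^2\mid R_u=x]$. This function is nondecreasing, and $\mathbb Eg_j(R_j)\le1$. So $g_j\le C_0$ on $[0,B]$ for $j\ge j_0$. Moreover, $g_n\le1$ and

$$g_j(x)\le m\,\mathbb Eg_{j+1}\big(\Phi(x,R_j^{(2)},\dots,R_j^{(m)})\big).$$

Downward induction using (4) gives

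$$g_j(x)\le C_0e^{t_*x}\qquad(j_0\le j\le n,\ x\ge0).\tag{8}$$

*Step 2: the derivatives are small in $L^1$.* Let $P=m^{n-j_0}$ and $Z_n=P^{-1/2}\sum_u\partial_u\in[0,1]$, where $u$ ranges over height $j_0$. With $\mathbf w=\mathbf w(\mathbf R_n)$, we have $Z_{n+1}=m^{-1/2}\langle\mathbf w,\mathbf Z_n\rangle$. Lagrange's identity gives

$$\mathbb EZ_{n+1}^2\le\mathbb EZ_n^2-\tfrac1m\,\mathbb E\big(w_2Z_n^{(1)}-w_1Z_n^{(2)}\big)^2.\tag{9}$$

Suppose that $\mathbb EZ_n^2\ge2z^2>0$ for all $n$. Then $\mathbb P(Z_n\ge z)\ge z^2$. By tightness, there is $x_1$ with $\mathbb P(Z_n\ge z,\ R_n\le x_1)\ge z^2/2$.

Consider the event that all children except the second satisfy these two conditions, and that the second has value at least $x_2$. For $x_2$ large, it forces $w_2\ge1/2$ and $w_1\le z/4$, so the square in (9) is at least $z^2/16$. By (7), its probability is bounded below for large $n$. Then $\mathbb EZ_n^2$ falls by a fixed amount at each step, which is impossible. Therefore $\mathbb EZ_n\to0$.

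*Step 3: superconcentration.* Write each value $R_u$ at height $j_0$ as its quantile function evaluated at $U_u=\sum_{i\ge1}2^{-i}\omega_{u,i}$, where the $\omega_{u,i}$ are independent fair bits. For a nondecreasing $\psi\ge0$ on $[0,1]$ and $q\in\{1,2\}$,

$$\mathbb E|\Delta_i\psi|^q\le\mathbb E\Delta_i(\psi^q)\le\int_{1-2^{-i}}^1\psi^q .$$

The last inequality holds because the middle term is an alternating sum of nondecreasing integrals over consecutive dyadic intervals. With $L_u=-\log_2(1-U_u)$, it follows that $\sum_i\mathbb E|\Delta_i\psi|^q\le\mathbb E[L_u\psi(U_u)^q]$.

Apply this, with the other inputs fixed, to $\psi=R_n-R_n|_{R_u=0}$. Convexity gives $\psi\le R_u\partial_u$. By (8),

$$\sum_{u,i}\mathbb E(\Delta_{u,i}R_n)^2\le\mathbb E[L_uR_u^2\,g_{j_0}(R_u)]\le C.$$

The variable $X=\sqrt P\,\partial_u$ satisfies $\mathbb EX^2\le1$ and $\mathbb EX=\mathbb EZ_n\to0$. Thus $\|X\|_{3/2}\to0$, and

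$$\sum_{u,i}(\mathbb E|\Delta_{u,i}R_n|)^2\le\big(\mathbb E[L_uR_uX]\big)^2\le\|L_uR_u\|_3^2\,\|X\|_{3/2}^2\to0.$$

Now (6) yields $\sigma_n\to0$. $\square$

By Lemma 3(a) and (3), at $\lambda_c$ we have

$$r_n\to M_c\ \text{ along every subsequence on which }\sigma_n\to0.\tag{10}$$

For the local analysis, put

$$J=\big[\lambda_c\big(m^{-1/2}+(2m)^{-1}\big),\ 2M_c\big].$$

The point $M_c$ is interior to $J$. For $r\in J$ and $\lambda$ near $\lambda_c$, the quantity $\sqrt m\,r-\lambda$ is bounded below by a positive constant.

Let $\kappa_{3,n}$ and $\kappa_{4,n}$ be the third and fourth cumulants of $R_n$. With an integer $k\ge8$ to be chosen, set

$$a_n=\big\|e^{|Y_n|}-1\big\|_k,\qquad \gamma_n=\frac{(m-1)\sigma_n^2}{2m\,r_n^2}.$$

**Lemma 4.** *There are $k$ and $\rho<1$ such that, uniformly for $\lambda$ near $\lambda_c$, $r_n\in J$ and $a_n$ sufficiently small,*

$$a_{n+1}\le\rho a_n+C\sigma_n,\qquad r_{n+1}-M=\sqrt m\,(r_n-M)+O(\sigma_n^2),\tag{11}$$

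$$\sigma_{n+1}^2=(1-\gamma_n)\sigma_n^2+O(|\kappa_{3,n}|+|\kappa_{4,n}|+a_n^5),\tag{12}$$

$$\kappa_{3,n+1}=\frac{\kappa_{3,n}}{\sqrt m}+O(|\kappa_{4,n}|+a_n^5),\qquad\kappa_{4,n+1}=\frac{\kappa_{4,n}}m+O(a_n^5).\tag{13}$$

**Proof:** We drop the index $n$. Let $\mu=\sqrt m\,r$, $\mathbf e=m^{-1/2}(1,\dots,1)$, $S=\langle\mathbf e,\mathbf Y\rangle$ and $Q=\|\mathbf Y\|^2-S^2$. Since $\|\mathbf R\|^2=(\mu+S)^2+Q$,

$$\Phi(\mathbf R)=\mu-\lambda+S+\frac Q{2\mu}-\frac{SQ}{2\mu^2}+O(\|\mathbf Y\|^4).\tag{14}$$

For small $\mathbf Y$ this is Taylor's formula. For other $\mathbf Y$ it holds because $\Phi$ is Lipschitz. The same applies to the shorter expansions, and the first-order one gives the second part of (11).

Write $Y_{n+1}=S+E$ and $H=\|\mathbf Y\|+a$. Then $|E|\le C\min\{H,H^2\}$ and $\mathbb EH^5\le Ca^5$. Also $E=(Q-\mathbb EQ)/(2\mu)+O(H^3)$, and (14) gives the next term. Up to errors $O(a^5)$, we obtain

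$$\mathbb EY_{n+1}^2=\sigma^2+\frac{\mathbb ESQ}\mu+\frac{\operatorname{Var}Q}{4\mu^2}-\frac{\mathbb ES^2Q}{\mu^2},\qquad \mathbb EY_{n+1}^3=\mathbb ES^3+\frac{3\operatorname{Cov}(S^2,Q)}{2\mu},$$

and $\mathbb EY_{n+1}^4=\mathbb ES^4$.

Here $\mathbb ESQ=O(|\kappa_3|)$. The expectation of a homogeneous quartic in $\mathbf Y$ differs by $O(|\kappa_4|)$ from its value for Gaussian $\mathbf Y$. In the Gaussian case, $S$ and $Q$ are independent, $\mathbb EQ=(m-1)\sigma^2$ and $\operatorname{Var}Q=2(m-1)\sigma^4$. This proves (12) and (13).

It remains to bound $a_{n+1}$. For $y\ge-r$, define

$$T(y)=\sqrt{(r+y)^2+(m-1)r^2}-\sqrt m\,r .$$

The ratio $(e^{|T(y)|}-1)/(e^{|y|}-1)$ is less than 1. It tends to $m^{-1/2}$ as $y\to0$ and to $e^{-(\sqrt m-1)r}$ as $y\to\infty$, uniformly for $r\in J$. It is therefore at most some $\rho_0<1$. Choose $k\ge8$ with $m^{1/k}\rho_0<1$.

Let $u_j=e^{|Y^{(j)}|}-1$, and let $u_{(1)}\ge u_{(2)}$ be the two largest of these numbers. Use $T$ for the largest deviation and the Lipschitz bound for the others. This gives

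$$e^{|\Phi(\mathbf R)-\mu+\lambda|}-1\le\rho_0u_{(1)}+(m-1)u_{(2)}+\sum_{|I|\ge2}\prod_{j\in I}u_j.$$

The first term has $L^k$ norm at most $m^{1/k}\rho_0a$, and the last has norm $O(a^2)$. For the middle term, use $u_{(2)}\le\max_{i<j}\sqrt{u_iu_j}$ and $u_j\le|Y^{(j)}|+u_j^2$. Interpolation between $L^2$ and $L^k$ then gives, for any $\eta>0$,

$$\|u_{(2)}\|_k\le C\|u_1\|_{k/2}\le C\|Y\|_{k/2}+Ca^2\le\eta a+C_\eta\sigma+Ca^2.$$

Recentering at $r_{n+1}$ costs a further $O(a^2)$. Taking $\eta$ and $a$ small proves (11). $\square$

Fix $K$ such that $\rho_1:=\rho+C/K<1$, with $C$ as in (11). Under the hypotheses of Lemma 4, $a_n\ge K\sigma_n$ implies $a_{n+1}\le\rho_1a_n$. If instead $a_n\le K\sigma_n$, then $\sigma_{n+1}=\sigma_n(1+O(\sigma_n))$. For small $\sigma_n$ this gives

$$a_{n+1}\le\rho_1K\sigma_n\le K\sigma_{n+1}.\tag{15}$$

**Lemma 5.** *Let $\lambda=\lambda_c$. There is a subsequence along which $a_n\to0$ and $a_n<K\sigma_n$.*

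**Proof:** Lemmas 2 and 3 give $\liminf a_n=0$. Suppose the statement fails. Starting from a large $n$ with $a_n$ small, (10) and Lemma 4 give $a_{j+1}\le\rho_1a_j$ for all $j\ge n$. Hence $\sigma_n$ decays exponentially, and $R_n\to M$ in probability.

Fix $\ell$. For a node $u$ of height $n$, let $\psi(x)=\mathbb E[R_{n+\ell}\mid R_u=x]$. Projecting onto the $m^\ell$ independent inputs gives $\sigma_{n+\ell}^2\ge m^\ell\operatorname{Var}\psi(R_n)$.

The function $\psi$ is convex and nondecreasing. As $n\to\infty$, its left derivative at $M/2$ tends to $\prod_{j<\ell}T'(T^j(-M/2))$, where $T$ is taken with $r=M$. These iterates tend to zero geometrically, and $T'(0)=m^{-1/2}$. The product is therefore at least $cm^{-\ell/2}$, with $c$ independent of $\ell$.

For large $n$, it follows that $|\psi(x)-\psi(x')|\ge(c/6)m^{-\ell/2}|x-x'|$ whenever $x\ge0$ and $x'\ge3M/4$. Evaluate this at two independent copies of $R_n$. We obtain $\sigma_{n+\ell}\ge c'\sigma_n$ for all large $n$, with $c'>0$ independent of $\ell$.

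Finally, $\sigma_n>0$ for all $n$. Indeed, a constant $R_n$ is positive by (3), and it then forces $R_{n-1},\dots,R_0$ and $|v_1|$ to be constant. Since $\ell$ is arbitrary, $\sigma_n$ cannot decay exponentially. $\square$

**Lemma 6.** *There is $n_0$ such that the exit time $\tau=\tau(\lambda)=\inf\{n\ge n_0:r_n\notin J\}$ satisfies $\tau(\lambda_c)=\infty$, and $\tau(\lambda)\to\infty$ as $\lambda\to\lambda_c$. Uniformly for $\lambda$ near $\lambda_c$ and $n_0\le n\le\tau$,*

$$a_n\le K\sigma_n,\qquad\sigma_n^2=\frac{2mM^2}{(m-1)n}\big(1+O(n^{-1/2})\big),\qquad|r_n-M|\le\frac Cn+Cm^{-(\tau-n)/2}.\tag{16}$$

*Moreover, $Y_n/\sigma_n\Rightarrow N(0,1)$ along any sequence of such pairs $(n,\lambda)$ with $n\to\infty$.*

**Proof:** Take $n_0$ far along the subsequence of Lemma 5, so that $s=\sigma_{n_0}(\lambda_c)$ is small. For $\lambda$ near $\lambda_c$, continuity gives $a_{n_0}<K\sigma_{n_0}$ and $s/2\le\sigma_{n_0}\le2s$.

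As long as $r_n\in J$ and $\sigma_n\le4s$, inequality (15) applies and $\sigma_{n+1}/\sigma_n=1+O(s)$. Put $\theta_n=(3/4)^{n-n_0}$. Since $m^{-1/2}<3/4$, iterating (13) gives $|\kappa_{3,n}|+|\kappa_{4,n}|\le C(\sigma_n^5+\theta_n\sigma_n^3)$. Hence

$$\sigma_{n+1}^2=\sigma_n^2\big(1-\gamma_n+O(\sigma_n^3+\theta_n\sigma_n)\big),$$

with constants independent of $s$ and $n_0$. Since $\gamma_n\ge c\sigma_n^2$, the factor in parentheses is at most $1+Cs\theta_n$. For small $s$, induction thus gives $\sigma_n\le4s$ for all $n_0\le n\le\tau$.

By (10), if $n_0$ is large enough, this bound keeps $r_n(\lambda_c)$ in the interior of $J$. So $\tau(\lambda_c)=\infty$, and continuity gives $\tau(\lambda)\to\infty$. We now fix $n_0$ and allow constants to depend on it.

Taking reciprocals,

$$\sigma_{n+1}^{-2}=\sigma_n^{-2}+\frac{m-1}{2mr_n^2}+O(\sigma_n+\theta_n/\sigma_n).\tag{17}$$

The terms $\theta_n/\sigma_n$ have a bounded sum, and the $O(\sigma_n)$ term is less than half the main term. Thus $\sigma_n^2\asymp1/n$. Solve the recursion for $r_n$ in (11) backward from $\tau$, using boundedness if $\tau=\infty$. This gives the last bound in (16). Summing (17) then gives $\sigma_n^{-2}=(m-1)n/(2mM^2)+O(\sqrt n)$.

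Finally, $Y_{j+1}-\langle\mathbf e,\mathbf Y_j\rangle$ is centered and has $L^2$ norm $O(1/j)$. With $\ell=\lfloor n^{1/4}\rfloor$, the variable $Y_n$ is therefore within $O(\ell/n)=o(\sigma_n)$ in $L^2$ of $m^{-\ell/2}$ times a sum of $m^\ell$ independent copies of $Y_{n-\ell}$. Their standardized third absolute moments are at most $K^3$, so Lyapunov's central limit theorem applies. $\square$

**Proof of Theorem 1:** We have $\|\pi_{\lambda_c}(\mathbf v)\|=R_d$. Apply Lemma 6 with $\tau=\infty$. $\square$

### 3.2 The Effective Interval under Noise

We next locate the endpoint of the effective interval and describe how the solution vanishes at the threshold. Let $\lambda_c+b_d$ be the unique solution of the deterministic equation $\sqrt m\,r_{d-1}(\lambda)=\lambda$.

**Theorem 2.** *There are constants $c_+,c_-\in(0,\infty)$ with the following properties.*

*(a) As $d\to\infty$,*

$$b_d\sim c_+\frac{\ln p}{\sqrt p},\qquad\sqrt d\left(\frac{\lambda_{\max}-\lambda_c}{b_d}-1\right)\ \Longrightarrow\ N\!\left(0,\frac{2m}{m-1}\right).$$

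*(b) As $\varepsilon\downarrow0$,*

$$F(\lambda_c-\varepsilon)\sim\frac{c_-\,\varepsilon}{\ln(1/\varepsilon)}.$$

*If the noise has no atoms, then $c_+c_-=M_c/2$.*

The proof rests on two lemmas about the dependence on $\lambda$.

**Lemma 7.** *There are $A_+,A_-\in(0,\infty)$ such that, as $\lambda\to\lambda_c\pm$ and $n\to\infty$ with $n\le\tau(\lambda)$,*

$$r_n(\lambda')-r_n(\lambda'')=(A_\pm+o(1))\,\frac{m^{n/2}}n\,(\lambda''-\lambda'),\tag{18}$$

*uniformly for $\lambda',\lambda''$ between $\lambda_c$ and $\lambda$. If the noise has no atoms, then $A_+=A_-$.*

**Proof:** Let $-D_n$ be the right derivative of $R_n$ in $\lambda$. With $\mathbf w=\mathbf w(\mathbf R_n)$,

$$D_0=1_{\{R_0>0\}},\qquad D_{n+1}=1_{\{R_{n+1}>0\}}+\langle\mathbf w,\mathbf D_n\rangle .$$

The variables $m^{-n/2}D_n$ are uniformly bounded. Write $m^{-n/2}D_n=z_n+\xi_n$, where $z_n$ is the mean, and put $\zeta_n=10\|\xi_n\|_2+\|\xi_n\|_4$. Then

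$$z_{n+1}+\xi_{n+1}=z_n\langle\mathbf w,\mathbf e\rangle+m^{-1/2}\langle\mathbf w,\boldsymbol\xi_n\rangle+O(m^{-n/2}).$$

For $n_0\le n<\tau$, the argument used for (14) gives

$$\|\mathbf w-\mathbf e\|\le C\|\mathbf Y_n\|,\qquad\langle\mathbf w,\mathbf e\rangle=1+O(\|\mathbf Y_n\|^2)=1-\frac Q{2\mu^2}+O(\|\mathbf Y_n\|^3).$$

In addition, $\langle\mathbf e,\boldsymbol\xi_n\rangle$ is centered with $L^2$ norm $\|\xi_n\|_2$, and

$$\big\|m^{-1/2}\langle\mathbf w,\boldsymbol\xi_n\rangle\big\|_4^4\le m^{-2}\,\mathbb E\|\boldsymbol\xi_n\|^4\le m^{-1}\|\xi_n\|_4^4+\|\xi_n\|_2^4 .$$

Both $m^{-1/4}$ and $m^{-1/2}+1/10$ are below $0.85$. Hölder's inequality and (16) therefore yield

$$\begin{aligned}z_{n+1}&=z_n\big(1-\gamma_n+O(n^{-3/2})\big)+O(n^{-1/2}\zeta_n+m^{-n/2}),\\ \zeta_{n+1}&\le(0.85+Cn^{-1/2})\zeta_n+Cz_n/n+Cm^{-n/2}.\end{aligned}\tag{19}$$

We first rule out exponential decay of $z_n$. By (16), $\mathbb P(\|\mathbf Y_j\|>j^{-1/8})\le Cj^{-3/2}$. Fix a large $n_1$ and a path from height $n_1$ to height $n\le\tau$. With probability at least $1/2$, every sibling vector along the path has $\|\mathbf Y_j\|\le j^{-1/8}$. On this event, the starting value is positive and each weight on the path is at least $m^{-1/2}(1-Cj^{-1/8})$. Summing over the $m^{n-n_1}$ paths gives

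$$z_n\ge\exp(-Cn^{7/8}).\tag{20}$$

Now let $n$ be large. By (19) and (20), $\zeta_n\ge z_n$ implies $\zeta_{n+1}\le0.9\zeta_n$, while $\zeta_n\le z_n$ implies

$$\zeta_{n+1}/z_{n+1}\le0.9\,\zeta_n/z_n+C/n\le1.$$

By (20), the first alternative ends within a time independent of $\lambda$. Hence $\zeta_n\le Cz_n/n$.

Substitute this in (19). By (16), $\gamma_n=1/n+O(n^{-3/2}+n^{-1}m^{-(\tau-n)/2})$. Multiplying the resulting ratios gives

$$nz_n=jz_j\big(1+O(j^{-1/2})\big)\qquad\text{for large }j\le n\le\tau.\tag{21}$$

By convexity, $z_j$ is monotone in $\lambda$. It thus has one-sided limits $z_j^\pm$ at $\lambda_c$, which are positive by (20). Relation (21) passes to these limits and shows that $jz_j^\pm$ converges to some $A_\pm\in(0,\infty)$. Using (21) again, $nz_n(\lambda)\to A_\pm$ in the stated regime.

Since $r_n$ is monotone in $\lambda$, every parameter between $\lambda_c$ and $\lambda$ has exit time at least $\tau(\lambda)$. Integrating the derivative $-m^{n/2}z_n$ of $r_n$ gives (18).

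If the noise has no atoms, then by induction $\|\mathbf R_n\|$ has no atoms in $(0,\infty)$. Each $R_n$ is then almost surely differentiable at $\lambda_c$, so $z_j^+=z_j^-$. $\square$

**Lemma 8.** *As $\varepsilon=|\lambda-\lambda_c|\downarrow0$, we have $m^\tau\asymp\varepsilon^{-2}\ln^2(1/\varepsilon)$. If $\lambda\downarrow\lambda_c$, then also*

$$r_{\tau+1}\le\frac{\lambda_c}{2\sqrt m}+o(1),\qquad \sup_{j\ge0}\,m^{2j}h_{\tau+2+j}\to0.\tag{22}$$

**Proof:** The means $r_n$ are bounded for $n\le\tau$, so (18) forces $\tau<\infty$. Since $r_\tau(\lambda)\notin J$ and $r_\tau(\lambda_c)\to M_c$, their difference has order one. Hence $\varepsilon m^{\tau/2}/\tau\asymp1$, which gives the first claim.

For $\lambda>\lambda_c$, the exit is through the lower end of $J$. Apply Lemma 1(b) at $n=\tau$. We have $\bar r_1\le\lambda_c/(2\sqrt m)$ and $\bar r_2=0$. This bounds $r_{\tau+1}$ and shows that $R_{\tau+2}\to0$ in $L^2$. Since $R_n(\lambda)\le R_n(\lambda_c)$, Lemma 2 gives $h_{\tau+2}\to0$. Lemma 1(c) finishes the proof. $\square$

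**Proof of Theorem 2:** (a) Define

$$I_d=\{\lambda\ge\lambda_c:\ r_{d-1}(\lambda)\ge3\lambda_c/(4\sqrt m)\},\qquad G_d(\lambda)=\sqrt m\,r_{d-1}(\lambda)-\lambda .$$

By (22) and monotonicity, $r_n(\lambda)\to0$ for each $\lambda>\lambda_c$. So the intervals $I_d$ shrink to $\lambda_c$. By (22) again, $\tau\ge d-1$ on $I_d$ for large $d$.

By Lemma 7, all difference quotients of $G_d$ on $I_d$ equal $-(A_++o(1))\sqrt p/d$. The values of $G_d$ at the two ends of $I_d$ tend to $M_c$ and $-\lambda_c/4$. Consequently,

$$b_d\sim\frac{M_c\,d}{A_+\sqrt p},\qquad[\lambda_c,\ \lambda_c+(1+\eta)b_d]\subset I_d\tag{23}$$

for some fixed $\eta>0$ and all large $d$. This gives $c_+=M_c/(A_+\ln m)$.

Fix $x\in\mathbb R$ and take $\lambda=\lambda_c+b_d(1+x/\sqrt d)$. Then $\sqrt d\,G_d(\lambda)\to-M_cx$. The event $\{\lambda_{\max}\le\lambda\}$ is $\{\|\mathbf R_{d-1}\|\le\lambda\}$, and

$$\|\mathbf R_{d-1}\|-\lambda=G_d(\lambda)+\langle\mathbf e,\mathbf Y_{d-1}\rangle+O(\|\mathbf Y_{d-1}\|^2).$$

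By Lemma 6, this quantity multiplied by $\sqrt d/M_c$ converges in law to $N(-x,2m/(m-1))$. The limit law of $\lambda_{\max}$ follows.

(b) For $\lambda=\lambda_c-\varepsilon$, the exit is through the upper end of $J$. Lemma 1(b) and (18) give

$$F(\lambda)=m^{-\tau/2}\big(r_\tau(\lambda)-r_\tau(\lambda_c)+o(1)\big)\sim A_-\varepsilon/\tau .$$

Lemma 8 gives $\tau\sim2\ln(1/\varepsilon)/\ln m$, so $c_-=A_-(\ln m)/2$. When $A_+=A_-$, we get $c_+c_-=M_c/2$. $\square$

Theorem 2 also applies to regression. By [13, Theorem 2], zero solves (1) if and only if $\pi_\lambda(-l'(\mathbf 0))=\mathbf 0$. Take $l(\mathbf x)=\frac12\|A\mathbf x-\mathbf y\|^2$, where $A$ has independent standard Gaussian entries and $\mathbf y\ne\mathbf 0$ is independent of $A$. Then $-l'(\mathbf 0)/\|\mathbf y\|$ is a standard Gaussian vector. Part (a) thus gives the limiting null law, as $p\to\infty$ and for any sample sizes, of the endpoint computed by Algorithm 2 of [13], divided by $\|\mathbf y\|$.

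The logarithms are caused by randomness, however weak. If $|v_1|$ is a positive constant, then (2) is affine until it reaches zero. In that case $\lambda_{\max}-\lambda_c\asymp p^{-1/2}$, and $F$ vanishes linearly.

### 3.3 The Selected Features

Let $s_n(\lambda)$ be the probability that all values on a fixed path from a leaf to height $n$ are positive, and let $s(\lambda)=\lim_ns_n(\lambda)$. The supports of $\pi_\lambda(\mathbf v)$ grow as $\lambda$ decreases. The features that enter first therefore form the set

$$\mathcal S=\bigcap_{\lambda<\lambda_{\max}}\operatorname{supp}\pi_\lambda(\mathbf v).$$

We also allow a deterministic signal $\boldsymbol\beta$, and define the worst-case number of false selections per true feature by

$$\Gamma(\lambda)=\sup_{d}\ \sup_{\boldsymbol\beta\ne\mathbf 0}\ \frac{\mathbb E\,|\operatorname{supp}\pi_\lambda(\boldsymbol\beta+\mathbf v)\setminus\operatorname{supp}\boldsymbol\beta|}{|\operatorname{supp}\boldsymbol\beta|}.$$

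**Theorem 3.**

*(a) We have $s(\lambda_c)>0$, and $|\mathcal S|/p\to s(\lambda_c)$ in probability.*

*(b) $\Gamma(\lambda)$ is finite if and only if $\lambda>\lambda_c$. As $\varepsilon\downarrow0$,*

$$\Gamma(\lambda_c+\varepsilon)\asymp\frac{\ln^2(1/\varepsilon)}{\varepsilon^2}.$$

**Proof:** (a) By (16) and Markov's inequality,

$$\mathbb P(R_n=0)\le C/n^2\qquad\text{if }n_0\le n\le\tau\text{ and }r_n\ge3\lambda_c/(4\sqrt m).\tag{24}$$

The events $\{R_G>0\}$ are increasing in the independent variables $|v_i|$, so they are positively correlated by Harris's inequality [10]. At $\lambda_c$, each has positive probability by (3). Thus $s(\lambda_c)\ge\prod_n\mathbb P(R_n>0)>0$.

Let $N_n(\lambda)$ be the fraction of leaves whose path is positive up to height $n$. For fixed $n$, the law of large numbers gives $N_n(\lambda_c)\to s_n(\lambda_c)$. Also, $N_n-N_{d-1}\ge0$ has mean $s_n-s_{d-1}$. Hence $N_{d-1}(\lambda_c)\to s(\lambda_c)$ in probability.

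Take $\bar\lambda=\lambda_c+(1+\eta)b_d\in I_d$, as in (23). By (24), $s_{d-1}(\bar\lambda)\ge s_n(\bar\lambda)-C/n$ for $n_0\le n<d$. Each $s_n$ is nonincreasing and right-continuous in $\lambda$, so $s_{d-1}(\bar\lambda)\to s(\lambda_c)$. The nonnegative difference $N_{d-1}(\lambda_c)-N_{d-1}(\bar\lambda)$ therefore tends to zero in mean.

By Theorem 2, $\lambda_c<\lambda_{\max}\le\bar\lambda$ with probability tending to one. On this event,

$$N_{d-1}(\bar\lambda)\le|\mathcal S|/p\le N_{d-1}(\lambda_c),$$

which proves (a).

(b) Every feature outside $\operatorname{supp}\boldsymbol\beta$ lies in a unique maximal node disjoint from $\operatorname{supp}\boldsymbol\beta$. There are at most $(m-1)|\operatorname{supp}\boldsymbol\beta|$ such nodes at each height. One of height $n$ contributes at most $m^ns_n(\lambda)$ false selections in expectation.

These bounds are attained in the limit when $\boldsymbol\beta$ has a single nonzero entry tending to infinity, because all ancestors of that entry then have positive values. Hence

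$$\Gamma(\lambda)=(m-1)\sum_{n\ge0}m^ns_n(\lambda).$$

By (a), the series diverges for $\lambda\le\lambda_c$.

Let $\lambda\downarrow\lambda_c$. As in (a), (24) gives $s_{\tau-1}(\lambda)\to s(\lambda_c)$, so $\Gamma(\lambda)\ge cm^\tau$. In the other direction,

$$s_{n+1}\le\mathbb P(\|\mathbf R_n\|>\lambda)\le mr_n/\lambda\le Ch_n,$$

so (22) gives $\Gamma(\lambda)\le Cm^\tau$. Lemma 8 yields the stated order. Finiteness for all $\lambda>\lambda_c$ follows by monotonicity. $\square$

## 4 Conclusion

We have determined the behavior of the tree structured group Lasso at the end of its effective interval under noise. A constant $\lambda_c$ takes the place of the Lasso threshold $\sqrt{2\ln p}$. Above it, the expected number of false selections is at most a constant times the number of true features, uniformly in the dimension. At and below it, a positive fraction of the noise is selected. The exponents, the logarithmic factors and the limiting variance $2m/(m-1)$ are the same for every noise law in our class. The results concern complete trees, unit weights and independent noise. Irregular trees and correlated designs remain open.
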